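\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EF}{E_{\mathrm F}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Can Lookahead Reduce the Entanglement Cost of a Classical Relay Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much entanglement a sender and a relay need on classical relay channels built from nonlocal games, when the relay can see $\ell$ observations ahead. First, we show that lookahead reduces the entanglement cost of communicating at the noiseless rate by a factor of at most $\ell+1$, and that this constant is optimal for every $\ell$. Second, we show that the saving can have an exponential effect on capacity. For every large $b$, we give a channel on which lookahead $b-1$ and $O((\log b)^2/b)$ ebits per use achieve $b-2$ bits per use, while either resource alone achieves only $O(\log b)$. In the underlying game, one copy requires about $\log b$ ebits or more to be won with high probability, yet $O((\log b)^2)$ ebits suffice for $b$ parallel copies. Hence, the entanglement needed for nonlocal games does not obey a direct-sum theorem.
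\end{abstract}

\section{Introduction}

What a relay can do depends on when it receives its observations. In van der Meulen's model \cite{vdM}, the transmission at time $i$ is based on the observations up to time $i-1$. El Gamal et al.~\cite{EHM} allowed other delays. A relay with \emph{lookahead} $\ell$ knows its observations up to time $i+\ell$, which models a direct path that is slower than the path through the relay. The case $\ell=0$ is the zero-delay relay.

Entanglement can raise the capacity of a classical network. Leditzky et al.~\cite{LALS} showed this for multiple access channels built from nonlocal games, with further bounds in \cite{SLSS,PDB}. Yao and Jafar \cite{YJ1,YJ2} obtained gains for channels with causal state information, including exponential gains with multiple senders. Mizrahi and Pereg \cite{MP} turned a nonlocal game into a zero-delay relay channel. On their magic-square channel, two ebits per use achieve the noiseless rate, which exceeds the unassisted capacity by at least $12.5\%$.

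The two players in that construction have different timing. The sender knows her whole message in advance, whereas the relay must answer each question before receiving the next. If the game has a perfect quantum strategy and entanglement is free, this makes no difference, since the noiseless rate is already achieved at $\ell=0$. We ask whether it makes a difference to the \emph{amount} of entanglement. The questions are independent, so one might expect each play to consume its own ebits, regardless of timing.

In this work, we show that lookahead allows the same ebits to serve many plays, and we determine the largest possible saving. For a game-based channel, let $E_\ell$ be the number of ebits per use needed for the noiseless rate. First, we prove that
\begin{align}
\frac{E_0}{\ell+1}\leq E_\ell\leq E_0\,,
\end{align}
and that the factor $\ell+1$ cannot be replaced by any smaller number. Second, we construct channels with $b$-bit outputs whose capacities satisfy the bounds in Table~\ref{tab:main}. As $b$ grows, the entanglement rate in the table tends to zero. Together with lookahead, it nevertheless increases the capacity exponentially.

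\begin{table}[b]
\centering
\caption{Capacity of the Overlap-Game Relay Channel, for Large $b$}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Ebits per use & Zero delay & Lookahead $b-1$\\ \hline
$0$ & $\leq 14\log b$ & $\leq 14\log b$\\ \hline
$400(\log b)^2/b$ & $\leq 414\log b$ & $\geq b-2$\\ \hline
\end{tabular}
\end{table}

The closest earlier result on the cost of repeated play is due to Arnon-Friedman and Yuen \cite{AFY}. They showed that winning a super-classical fraction of $n$ parallel copies of a fixed game requires $\Omega(n)$ ebits, with a constant that depends on the number of answers. Our second construction shows that such a dependence is unavoidable, and that the cost per copy can be far below the cost of a single copy.

Our games combine several known ideas. An answer contains the questions of the other copies, as in the counterexample of Feige and Verbitsky \cite{FV} for parallel repetition. These long answers label nearly orthogonal states of small dimension, as in quantum fingerprinting \cite{BCWW}. The first game is a state-exclusion task, in the spirit of \cite{PJO}, and its strategy uses the zero-error list decoder of Dalai et al.~\cite{DGL} (see also \cite{JLRS}). The second uses random measurements, a familiar source of large Bell violations \cite{JP}. The main work lies in the converse proofs, which must handle a relay that chooses the extra questions freely and keeps an arbitrary quantum memory.

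Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:model} defines the model. Section~\ref{sec:negative} limits the saving from lookahead. Section~\ref{sec:positive} presents the two constructions, and Section~\ref{sec:summary} discusses the results. Three technical lemmas are proved in the appendices.

\section{Basic Notation}
\label{sec:notation}

We write $[n]=\{1,\ldots,n\}$ and $x^i=(x_1,\ldots,x_i)$, where $x^i$ is empty for $i\leq0$. Information is measured in bits, and $h_2$ is the binary entropy. Alphabets and Hilbert-space dimensions are finite. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, both classical and quantum \cite{Wilde}.

The entanglement of formation $\EF(\Psi)$ of a state $\Psi_{AG}$ is the minimum of $\sum_\lambda p_\lambda H(A)_{\psi^\lambda}$ over decompositions $\Psi=\sum_\lambda p_\lambda\psi^\lambda$ into pure states. It is subadditive under tensor products, and it vanishes on shared randomness.

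For a prime $p$ and a polynomial $f$ over $\mathbb F_p$, define
\begin{align}
\ket f=\frac1{\sqrt p}\sum_{z\in\mathbb F_p}e^{2\pi i f(z)/p}\ket z\,.
\end{align}
Varying the linear coefficient of $f$ gives an orthonormal basis of $\mathbb C^p$. If $f\neq g$ have zero constant terms and degrees at most $d+1<p$, then Weil's bound \cite[Th.~5.38]{LN} gives
\begin{align}
|\ip fg|\leq d/\sqrt p\,.
\label{eq:weil}
\end{align}

\section{Coding With Lookahead and Limited Entanglement}
\label{sec:model}

\subsection{Game-Based Relay Channels}

A game $\mathscr G$ has question sets $\mathcal Q_0,\mathcal Q_1$, answer sets $\mathcal A_0,\mathcal A_1$, and a winning condition. Throughout,
\begin{align}
b\equiv\log|\mathcal Q_0|\geq1\,.
\end{align}
We denote by $\mathscr G^d$ the game in which $d$ copies are played in parallel and all must be won.

The relay channel of $\mathscr G$ is defined as in \cite{MP}. Alice transmits $X=(Q,\alpha)\in\mathcal Q_0\times\mathcal A_0$. The relay observes $Y_r$, which is uniform on $\mathcal Q_1$ and independent of $X$, and transmits $X_r\in\mathcal A_1$. If the answers $(\alpha,X_r)$ win on the questions $(Q,Y_r)$, then Bob receives $Y=Q$. Otherwise, he receives an independent uniform element of $\mathcal Q_0$. The channel is memoryless, and $b$ is its \emph{noiseless rate}. We abbreviate
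\begin{align}
Z_i\equiv(Y_{r,i},X_{r,i})\,.
\end{align}

\subsection{Coding}

\begin{definition}
A \emph{scheme} of length $n$, lookahead $\ell\in\{0,1,\ldots,\infty\}$ and entanglement rate $E$ comprises:
\begin{itemize}
\item a state $\Psi_{AG}$, shared by Alice and the relay, such that $\EF(\Psi)\leq nE$;
\item a random message $M$ and, for each value of $M$, a measurement on $A$ with outcome $X^n$;
\item for each $i\in[n]$, a quantum instrument on the relay's memory (initially $G$), chosen according to $Y_r^{\min\{i+\ell,n\}}$, with outcome $X_{r,i}$.
\end{itemize}
A \emph{code} of rate $R$ is a scheme with $M$ uniform on $[2^{nR}]$, together with a decoder that estimates $M$ from $Y^n$.
\end{definition}

The capacity $C_\ell(E)$ is the supremum of the rates at which the average error probability can be made to vanish as $n\to\infty$. The \emph{entanglement cost} is
\begin{align}
E_\ell=E_\ell(\mathscr G)\equiv\inf\{E:\ C_\ell(E)=b\}\,,
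\end{align}
with $\inf\emptyset=\infty$. It is finite if $\mathscr G$ has a perfect quantum strategy.

\begin{remark}
With $\ell=0$ and unrestricted $E$, this is the causal model of \cite{MP}. With $E=0$, it is the model of \cite{EHM}, with shared randomness.
\end{remark}

We will work with schemes, using the identity
\begin{align}
C_\ell(E)=\sup\frac1n I(M;Y^n)\,,
\label{eq:multi}
\end{align}
where the supremum is over all $n$ and all schemes with parameters $(\ell,E)$. The upper bound is Fano's inequality. For the lower bound, repeat a scheme on independent copies of $\Psi$, and code for the memoryless channel $M\to Y^n$. Staying idle for part of the time also gives
\begin{align}
C_\ell(\theta E)\geq\theta\, C_\ell(E)\,,\qquad 0\leq\theta\leq1\,.
\label{eq:timeshare}
\end{align}

\section{Negative Result}
\label{sec:negative}

\subsection{Cost Bound}

We begin with a limit on what lookahead can save.

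\begin{theorem}
\label{thm:limit}
For every game-based relay channel and all $0\leq k\leq\ell<\infty$,
\begin{align}
\frac{k+1}{\ell+1}\,E_k\leq E_\ell\leq E_k\,.
\end{align}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:limit}}

The second inequality holds because a relay may ignore observations. For the first, suppose that $C_\ell(E)=b$. Given $\delta>0$, take a scheme with $I(M;Y^n)\geq n(b-\delta)$. We simulate it with lookahead $k$ by inserting dummy plays.

Let $\mathcal S=\{i_1<i_2<\cdots\}\subseteq[n]$ consist of the first $k+1$ positions in each consecutive group of $\ell+1$. Then $|\mathcal S|\geq n\frac{k+1}{\ell+1}$, and $i_{j+k+1}=i_j+\ell+1$ whenever both indices exist.

The new scheme has length $|\mathcal S|$. Alice performs her original measurement and sends $X_{i_j}$ at time $j$. The relay treats its $j$th observation as $Y_{r,i_j}$, and samples the observations outside $\mathcal S$ by itself. At time $j$, it runs the original instruments through step $i_j$ and sends $X_{r,i_j}$. This requires observations up to position $i_j+\ell$, which include at most $j+k$ real ones. Thus, lookahead $k$ suffices.

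The message and the new output are distributed as $(M,Y_{\mathcal S})$, and
\begin{align}
I(M;Y_{\mathcal S})&\geq I(M;Y^n)-(n-|\mathcal S|)b\nonumber\\
&\geq|\mathcal S|b-n\delta\,.
\end{align}
The entanglement rate is at most $\frac{\ell+1}{k+1}E$. Letting $\delta\to0$ in \eqref{eq:multi} gives $C_k\big(\frac{\ell+1}{k+1}E\big)=b$. \qed

\section{Positive Results}
\label{sec:positive}

\subsection{List-Game Relay Channel}

Fix an integer $d\geq8$ and a prime $p\in[d^8,2d^8]$. Let $\mathcal F$ be the set of polynomials
\begin{align}
f(z)=cz+v_1z^2+\cdots+v_dz^{d+1}
\end{align}
over $\mathbb F_p$. In the \emph{list game} $\mathscr L_d$, the relay receives $y\in\mathbb F_p$ and answers with $f\in\mathcal F$. Alice's question is a subset $q\subset\mathcal F$ of size $d^2$, and her answer is a subset $\alpha\subset\mathcal F$ of size at most two. They win if both conditions below hold:
\begin{enumerate}
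\item[(i)] $y\in\{v_1,\ldots,v_d\}$;
\item[(ii)] if $f\in q$, then $f\in\alpha$.
\end{enumerate}
That is, Alice must shorten a list of candidates to two, without discarding the relay's answer.

\begin{theorem}
\label{thm:list}
The game $\mathscr L_d^{\,d}$ can be won with certainty using at most $9\log d$ ebits, and the relay channel of $\mathscr L_d$ satisfies
\begin{align}
E_0\geq\log d\,,\qquad E_{d-1}\leq\frac{9\log d}{d}\,.
\end{align}
\end{theorem}

The zero-delay cost thus grows without bound as $d\to\infty$, while the cost with lookahead tends to zero. The ratio is within a factor $9$ of the limit in Theorem~\ref{thm:limit}. Passing to a suitable power of the game removes this factor.

\begin{theorem}[Optimal saving]
\label{thm:sharp}
For every integer $\ell\geq1$ and every $\varepsilon>0$, there is a game with a perfect quantum strategy whose relay channel has $0<E_0<\infty$ and
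\begin{align}
\frac{E_0}{k+1}\leq E_k\leq(1+\varepsilon)\frac{E_0}{k+1}\,,\qquad 0\leq k\leq\ell\,.
\end{align}
\end{theorem}

These theorems are proved in Subsections~\ref{sub:list} and~\ref{sub:sharp}. They concern the noiseless rate only, and do not say how much rate is lost when entanglement is insufficient. The next construction shows that almost all of it can be lost.

\subsection{Overlap-Game Relay Channel}

Let $b$ be a large integer, let $p\in[b^{16},2b^{16}]$ be prime, and set $s=\lceil20\log b\rceil$. Then
\begin{align}
s\log p\leq400(\log b)^2\,,\qquad 0.9^{\,s}\leq b^{-3}\,.
\label{eq:param}
\end{align}
In the \emph{overlap game} $\mathscr O_b$, both question sets are $\{0,1\}^b$. A \emph{tuple} is a sequence of $b$ questions. We also read a tuple $u$ as a bit string $(u_1,\ldots,u_{b^2})$, and set
\begin{align}
f_{u,c}(z)=cz+\sum_{j=1}^{b^2}u_jz^{j+1}\,,\qquad c\in\mathbb F_p\,.
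\end{align}
For every tuple $v$ and $j\in[s]$, let $\mathsf U_{v,j}$ be a unitary on $\mathbb C^p$, to be chosen in Lemma~\ref{lem:bases}.

Each answer consists of a tuple and $s$ field elements. With Alice's answer $\alpha=(u,c_1,\ldots,c_s)$ and the relay's answer $\beta=(v,c_1',\ldots,c_s')$, we associate
\begin{align}
\ket\alpha=\bigotimes_{j=1}^s\ket{f_{u,c_j}}\,,\qquad
\ket\beta=\bigotimes_{j=1}^s\mathsf U_{v,j}\ket{c_j'}\,,
\end{align}
where $\ket{c_j'}$ is a standard basis vector. Each tuple thus labels an orthonormal basis of $(\mathbb C^p)^{\otimes s}$. The players win if Alice's question is one of the $b$ questions in $u$, the relay's question is one of those in $v$, and
\begin{align}
S(\alpha,\beta)\equiv p^{s/2}|\ip\alpha\beta|\geq1\,.
\end{align}

\begin{theorem}[Exponential capacity gain]
\label{thm:overlap}
For all sufficiently large $b$, the unitaries can be chosen so that the relay channel of $\mathscr O_b$ has the following properties. For every $E\geq0$ and $0\leq\ell<\infty$,
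\begin{align}
C_\ell(E)\leq b\,\frac{(\ell+1)E}{\log b}+14\log b\,,
\label{eq:upper}
\end{align}
and $C_\infty(0)\leq14\log b$. For every $E\geq0$ and $0\leq\ell\leq b-1$,
\begin{align}
C_\ell(E)\geq(b-2)\min\left\{1,\ \frac{(\ell+1)E}{400(\log b)^2}\right\}.
\label{eq:lower}
\end{align}
\end{theorem}

The proof is in Subsection~\ref{sub:overlap}. Both bounds depend on the two resources only through the product $(\ell+1)E$. Table~\ref{tab:main} follows by substitution.

\subsection{Consequences}

The same analysis applies to the game itself, with independent uniform questions.

\begin{corollary}
\label{cor:game}
For all sufficiently large $b$, the game $\mathscr O_b$ satisfies the following.
\begin{enumerate}
\item A strategy with shared state $\Psi$ wins one copy with probability at most $(\EF(\Psi)+4/b)/\log b$.
\item With at most $400(\log b)^2$ ebits, all of $b$ parallel copies can be won with probability at least $1-b^{-2}$.
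\end{enumerate}
\end{corollary}

\begin{remark}
Consider a game with quantum value $\omega^*$ and classical value $\omega^*-\Delta$, and let $0\leq\nu<\Delta$. By \cite[Th.~1]{AFY}, winning a fraction $\omega^*-\nu$ of $n$ copies with a constant probability $\kappa$ requires $\EF\geq c_2\kappa^2n$ for large $n$. Here, $c_2$ depends on $\Delta$, $\nu$ and the number of answers. Take $\mathscr O_b$ and $\nu=\frac12$. Playing in independent blocks of $b$ shows that $c_2\leq400(\log b)^2/b$, although $\Delta\to1$. Hence, no positive constant works uniformly over answer sets.
\end{remark}

\subsection{Converse Tools}

Given a scheme, fix a decomposition $\Psi=\sum_\lambda p_\lambda\psi^\lambda$ that attains $\EF(\Psi)$, and let $\Lambda\sim p_\lambda$. The relay's observations do not depend on Alice's input. We may therefore let either party finish all of its measurements before the other begins. In particular, $M$ is independent of $(\Lambda,Z^n)$.

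In the first lemma, the relay goes first, so that $A$ is still a quantum system. Define
\begin{align}
T_i\equiv(\Lambda,\ Y_r^{i-1},\ X_r^{i-\ell-1})\,.
\end{align}
Apart from $\Lambda$, this is the relay's record just before it sees $Y_{r,i}$.

\begin{lemma}
\label{lem:window}
In a scheme with lookahead $\ell<\infty$ and entanglement rate $E$, the observation $Y_{r,i}$ is uniform given $T_i$, and
\begin{align}
\sum_{i=1}^nI(Z_i;X_i|T_i)\leq\sum_{i=1}^nI(Z_i;A|T_i)\leq(\ell+1)nE\,.
\end{align}
\end{lemma}

\begin{proof}
The first $i-\ell-1$ instruments depend only on $Y_r^{i-1}$, which gives uniformity. The input $X_i$ results from measuring $A$ with Alice's measurement averaged over $M$. Data processing then gives the first inequality.

For $-\ell\leq j\leq n$, let $W_j=(\Lambda,Y_r^{\min\{j+\ell,n\}},X_r^j)$ and $J_j=I(W_j;A|\Lambda)$. Each $W_j$ is classical and contains its predecessor. Hence,
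\begin{align}
0=J_{-\ell}\leq\cdots\leq J_n\leq H(A|\Lambda)\leq nE\,.
\end{align}
Since $T_i=W_{i-\ell-1}$ and $W_i$ contains $Z_i$, we have $I(Z_i;A|T_i)\leq J_i-J_{i-\ell-1}$. In the sum over $i$, each increment $J_j-J_{j-1}$ is counted at most $\ell+1$ times.
\end{proof}

In a game, the referee chooses Alice's question. In a scheme, $Q_i$ is a measurement outcome, and it may be correlated with the relay's system. The next lemma removes this difference near the noiseless rate.

\begin{lemma}
\label{lem:free}
Suppose that a scheme satisfies $I(M;Y^n)\geq n(b-\delta)$, where $0<\delta\leq\frac12$. Let $\gamma=2\delta+h_2(\delta)$.
\begin{enumerate}
\item The losing probability, averaged over $i\in[n]$, is at most $\delta/b$. Furthermore, $I(M;Q^n)\geq n(b-\gamma)$.
\item For every $\lambda$, $i$ and $q\in\mathcal Q_0$, there is a POVM $\{\mathsf N^{\lambda,i}_{\alpha|q}\}_\alpha$ on $A$ with the following property. Draw $i$ and $q$ uniformly and independently, and obtain $\alpha$ from $\mathsf N^{\Lambda,i}_{\cdot|q}$. Then the play $(q,\alpha,Z_i)$ loses with probability at most $\delta+\sqrt\gamma$.
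\end{enumerate}
\end{lemma}

The proof, based on Uhlmann's theorem, is in Appendix~\ref{app:free}.

\subsection{Proof of Theorem~\ref{thm:list}}
\label{sub:list}

\subsubsection{Strategy with lookahead}
We use the following fact from the proof of \cite[Th.~2]{DGL}. Appendix~\ref{app:list} recalls the argument.

\begin{lemma}[see \cite{DGL}]
\label{lem:two}
Let $\{\ket f\}_{f\in\mathcal T}$ be unit vectors such that $\sum_{g\neq f}|\ip fg|\leq1$ for each $f$. There is a measurement whose outcome is a subset of $\mathcal T$ of size at most two, and which on input $\ket f$ always returns a set containing $f$.
\end{lemma}

Let the players share a maximally entangled state of local dimension $p$. This amounts to $\log p\leq9\log d$ ebits. Given $d$ questions $y_1,\ldots,y_d$, the relay sets $v_j=y_j$ and measures in the complex conjugate of the basis $\{\ket f:c\in\mathbb F_p\}$. It uses the resulting $f$ as its answer in all $d$ copies. Condition~(i) then holds, and Alice's system is left in the state $\ket f$.

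Given $q_1,\ldots,q_d$, Alice forms $\mathcal T=q_1\cup\cdots\cup q_d$. This set has at most $d^3$ elements, and their pairwise overlaps are at most $d^{-3}$ by \eqref{eq:weil}. She applies the measurement of Lemma~\ref{lem:two} and uses its outcome $\alpha$ in all $d$ copies. If $f\in\mathcal T$, then $f\in\alpha$. Otherwise, condition~(ii) is vacuous. All $d$ copies are therefore won.

With lookahead $d-1$, the relay knows $d$ questions at the start of each block of $d$ channel uses. Bob receives Alice's questions without noise, so $E_{d-1}\leq(9\log d)/d$.

\subsubsection{Zero-delay bound}
Suppose that $C_0(E)=b$. Take a scheme with $I(M;Y^n)\geq n(b-\delta)$, and the POVMs of Lemma~\ref{lem:free}. Fix $i$ and a value $t$ of $T_i$. This fixes $\lambda$, so we drop the superscripts.

Let $\sigma$ be the state of $A$ given $T_i=t$, and let $\sigma_z$ be its state given also $Z_i=z$. Let $\eta_z$ be the losing probability when $\sigma_z$ is measured with a uniform question $q$. Let $\eta$ be the average of $\eta_z$ given $T_i=t$.

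For $f\in q$, define $\mathsf P_{f|q}=\sum_{\alpha\ni f}\mathsf N_{\alpha|q}$. Since $|\alpha|\leq2$,
\begin{align}
\sum_{f\in q}\Tr(\sigma\mathsf P_{f|q})\leq2\,.
\label{eq:sumtwo}
\end{align}
Call $f$ \emph{heavy} if $\Tr(\sigma\mathsf P_{f|q})>2/d^2$ for every question $q\ni f$. There are fewer than $d^2$ heavy polynomials, since a question consisting of $d^2$ of them would violate \eqref{eq:sumtwo}. Each polynomial satisfies~(i) for at most $d$ values of $y$, and $Y_{r,i}$ is uniform. Consequently,
\begin{align}
\Pr(X_{r,i}\text{ is heavy}\mid T_i=t)\leq\eta+\frac{d^3}{p}\leq\eta+d^{-5}\,.
\label{eq:heavy}
\end{align}

Now let $z=(y,f)$, where $f$ is not heavy. Choose $q\ni f$ with $\Tr(\sigma\mathsf P_{f|q})\leq2/d^2$. On this question, omitting $f$ loses the game. Thus,
\begin{align}
\Tr(\sigma_z\mathsf P_{f|q})\geq1-|\mathcal Q_0|\eta_z\,.
\end{align}
The binary relative entropy between $a$ and $a'$ is at least $a\log(1/a')-1$. By data processing,
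\begin{align}
D(\sigma_z\|\sigma)\geq(1-|\mathcal Q_0|\eta_z)\log\frac{d^2}2-1\,.
\end{align}
For heavy $f$, we use $D(\sigma_z\|\sigma)\geq0$. Averaging over $z$ and applying \eqref{eq:heavy}, we obtain
\begin{multline}
I(Z_i;A|T_i=t)\\
\geq\big(1-d^{-5}-(|\mathcal Q_0|+1)\eta\big)\log\frac{d^2}2-1\,.
\end{multline}

Finally, average over $i$ and $t$. The left-hand side becomes at most $E$ by Lemma~\ref{lem:window}, and the average of $\eta$ is at most $\delta+\sqrt\gamma$. The game is fixed, so letting $\delta\to0$ gives
\begin{align}
E\geq(1-d^{-5})(2\log d-1)-1\geq2\log d-3\,.
\end{align}
For $d\geq8$, this is at least $\log d$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{sub:sharp}

\subsubsection{Grouping channel uses}
Let $B=\ell+1$. We claim that every game $\mathscr H$ satisfies
\begin{align}
B\,E_\ell(\mathscr H)\leq E_0(\mathscr H^B)\,.
\label{eq:group}
\end{align}
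Let $b$ be the noiseless rate of $\mathscr H$, and let $E>E_0(\mathscr H^B)$. Take a zero-delay scheme for $\mathscr H^B$ with entanglement rate $E$ and $I(M;Y^n)\geq n(Bb-\delta)$. With lookahead $\ell$, each of its steps can be executed over $B$ uses of the channel of $\mathscr H$. The entanglement rate becomes $E/B$.

Let $\widetilde Y_i$ be the $i$th block of $B$ outputs. It equals $Q_i$ whenever the $i$th play of $\mathscr H^B$ is won. Part~1 of Lemma~\ref{lem:free}, applied to $\mathscr H^B$, therefore gives $H(Q^n|\widetilde Y^n)\leq n(h_2(\delta)+\delta)$ and
\begin{align}
I(M;\widetilde Y^n)&\geq I(M;Q^n)-H(Q^n|\widetilde Y^n)\nonumber\\
&\geq n(Bb-2\gamma)\,.
\end{align}
Letting $\delta\to0$ proves \eqref{eq:group}.

\subsubsection{Choosing a power}
Choose an integer $K\geq3$ with $9^{1/K}\leq1+\varepsilon$, and let $d=B^K$. Define
\begin{align}
e_j=E_0\big(\mathscr L_d^{\,B^j}\big)\,,\qquad0\leq j\leq K\,.
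\end{align}
A strategy for $d$ copies also wins fewer copies, by padding with fixed questions. By Theorem~\ref{thm:list}, each of these games has a perfect strategy, $e_j\leq9\log d$ for all $j$, and $e_0\geq\log d$.

In particular, $e_K\leq9e_0$, so some $j<K$ satisfies $e_{j+1}\leq9^{1/K}e_j$. For the smallest such $j$, we have $e_j\geq e_0>0$. Let $\mathscr H=\mathscr L_d^{\,B^j}$. By Theorem~\ref{thm:limit} and \eqref{eq:group}, for all $k\leq\ell$,
\begin{align}
E_0(\mathscr H)&\leq(k+1)E_k(\mathscr H)\leq B\,E_\ell(\mathscr H)\nonumber\\
&\leq e_{j+1}\leq(1+\varepsilon)E_0(\mathscr H)\,,
\end{align}
as required. \qed

\subsection{Proof of Theorem~\ref{thm:overlap} and Corollary~\ref{cor:game}}
\label{sub:overlap}

\subsubsection{Choice of bases}
Suppose that the players share a maximally entangled state of local dimension $p^s$. Alice measures in the basis of a tuple $u$, and the relay measures in the complex conjugate of the basis of a tuple $v$. The outcome $(\alpha,\beta)$ has probability
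\begin{align}
p^{-s}|\ip\alpha\beta|^2=p^{-2s}S(\alpha,\beta)^2\,.
\label{eq:born}
\end{align}

\begin{lemma}
\label{lem:bases}
Let $w=b^5$. For all sufficiently large $b$, there are unitaries $\mathsf U_{v,j}$ with both properties below.
\begin{enumerate}
\item For independent uniform tuples $u$ and $v$, the experiment above gives $S(\alpha,\beta)\geq1$ with probability at least $1-b^{-2}$.
\item Let $\alpha_1,\ldots,\alpha_w$ be any answers of Alice with distinct tuples, and let $\beta_1,\ldots,\beta_w$ be any answers of the relay with distinct tuples. Then fewer than $w^2/b^2$ pairs satisfy $S(\alpha_i,\beta_j)\geq1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:bases}. We fix such unitaries from now on.

\subsubsection{Achievability}
Let $n=\ell+1\leq b$, and let $M=Q^n$ be uniform. At time $1$, the relay already knows $Y_r^n$. Each player extends its $n$ questions to a tuple with private uniform questions. It measures as above and gives the same answer in all $n$ plays.

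By Lemma~\ref{lem:bases}, all plays are won with probability at least $1-b^{-2}$. For $n=b$, this proves part~2 of Corollary~\ref{cor:game}. Fano's inequality gives
\begin{align}
I(M;Y^n)\geq nb-1-b^{-2}nb\geq n(b-2)\,.
\end{align}
The bound \eqref{eq:lower} now follows from \eqref{eq:multi}, \eqref{eq:timeshare} and \eqref{eq:param}.

\subsubsection{One-play bound}
Consider any jointly distributed $X=(Q,\alpha)$ and $Z=(Y_r,\beta)$, with $Y_r$ uniform. Let $U$ and $V$ be the tuples in $\alpha$ and $\beta$. Call a value of $U$, or of $V$, \emph{frequent} if its marginal probability exceeds $b^{-12}$, and \emph{rare} otherwise. The frequent tuples of either player contain at most $b^{13}$ questions in total.

\begin{lemma}
\label{lem:oneplay}
For every such pair $(X,Z)$,
\begin{align}
\Pr(\text{win},\,U\text{ rare})\leq\frac{I(X;Z)+3/b}{\log b}+b^{13}2^{-b}\,.
\end{align}
\end{lemma}

\begin{proof}
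Since $Y_r$ is uniform, $\Pr(\text{win},\,V\text{ frequent})\leq b^{13}2^{-b}$. It remains to bound the probability of
\begin{align}
\mathcal E=\{S(\alpha,\beta)\geq1,\ U\text{ rare},\ V\text{ rare}\}\,.
\end{align}

Let $\theta$ be the probability of $\mathcal E$ under the product of the marginals. Draw $w$ copies of $\alpha$ and $w$ copies of $\beta$, all independently. Then $\theta$ is the expected fraction of the $w^2$ pairs that lie in $\mathcal E$. The probability that either player repeats a rare tuple is at most $2\binom w2b^{-12}\leq b^{-2}$. If there is no such repetition, each player's samples with rare tuples can be extended to $w$ answers with distinct tuples. By part~2 of Lemma~\ref{lem:bases}, the fraction is then below $b^{-2}$. Thus, $\theta\leq2b^{-2}$.

We now apply the variational inequality $\mathbb E_Pg\leq D(P\|P')+\log\mathbb E_{P'}2^g$, with $P=p_{XZ}$, $P'=p_Xp_Z$ and $g=(\log b)\mathbf 1_{\mathcal E}$. This gives
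\begin{align}
\Pr(\mathcal E)\log b&\leq I(X;Z)+\log(1+b\theta)\nonumber\\
&\leq I(X;Z)+3/b\,,
\end{align}
and the lemma follows.
\end{proof}

For part~1 of Corollary~\ref{cor:game}, regard a strategy as a scheme with $n=1$, $\ell=0$ and $M=Q$. Apply Lemma~\ref{lem:oneplay} given $\Lambda$, and use $I(X;Z|\Lambda)\leq\EF(\Psi)$ from Lemma~\ref{lem:window}. Here, $Q$ is also uniform given $\Lambda$, so winning with a frequent $U$ has probability at most $b^{13}2^{-b}$. The claim follows, as $2b^{13}2^{-b}\leq1/(b\log b)$ for large $b$.

\subsubsection{Capacity bound}
Consider any scheme with parameters $(\ell,E)$, and let $\epsilon_i$ be the probability of losing play $i$. Given all inputs and observations, each lost play contributes $b$ bits of independent noise. Since $M$ is independent of $(\Lambda,Z^n)$,
\begin{align}
I(M;Y^n)&\leq I(M;Y^n|\Lambda Z^n)\nonumber\\
&\leq H(Y^n|\Lambda Z^n)-H(Y^n|M\Lambda X^nZ^n)\nonumber\\
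&\leq\sum_{i=1}^n\big[H(Y_i|T_i)-b\epsilon_i\big]\,.
\label{eq:single}
\end{align}

Given $T_i=t$, define frequent and rare tuples by the conditional distribution of $(X_i,Z_i)$. There are three cases: the play is lost, it is won with $U_i$ frequent, or it is won with $U_i$ rare. In the second case, $Y_i$ takes at most $b^{13}$ values. Conditioning on the case yields
\begin{multline}
H(Y_i|T_i)\leq\log3+b\epsilon_i+13\log b\\
+b\Pr(\text{win},\,U_i\text{ rare})\,.
\end{multline}
Lemma~\ref{lem:oneplay} applies given $T_i=t$, since $Y_{r,i}$ is conditionally uniform. For large $b$, we have $\log3+3/\log b+b^{14}2^{-b}\leq\log b$. Therefore,
\begin{align}
H(Y_i|T_i)-b\epsilon_i\leq\frac{b\,I(X_i;Z_i|T_i)}{\log b}+14\log b\,.
\end{align}
Substituting into \eqref{eq:single} and applying Lemma~\ref{lem:window} proves \eqref{eq:upper}.

Finally, a scheme of length $n$ with unlimited lookahead is a scheme with lookahead $n-1$. For $E=0$, the bound does not depend on the lookahead. Hence, $C_\infty(0)\leq14\log b$. \qed

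\section{Summary and Discussion}
\label{sec:summary}

\subsection{Summary}

On a game-based relay channel, timing can determine how much entanglement is needed, even when it has no effect on the capacity with unlimited entanglement. Lookahead $\ell$ reduces the cost of the noiseless rate by a factor of at most $\ell+1$, and powers of the list game approach this factor. On the overlap-game channel, lookahead and a small entanglement rate together achieve almost $b$ bits per use, whereas each alone achieves $O(\log b)$.

\subsection{Converse Methods}

The converse in \cite{MP} bounds the unassisted capacity through the causal cutset bound. Here, the codes to be ruled out are themselves entangled. As in \cite{AFY}, we use entanglement of formation to limit the correlation between the players. The causal order then allows us to condition on the relay's earlier answers, however long they are, without biasing its next question. This is why Lemma~\ref{lem:window} does not depend on the answer sets.

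For the list game, it also matters that Alice's system is kept quantum. The test that distinguishes $\sigma_z$ from $\sigma$ uses a question chosen according to the relay's answer. A uniformly drawn question would rarely contain that answer.

\subsection{Future Directions}

The bounds in Theorem~\ref{thm:overlap} leave a factor of order $\log b$ in the required entanglement rate, and the relay's bases are not explicit. Our channels also have large alphabets, so it would be useful to find a small game with $E_1<E_0$. Finally, Theorem~\ref{thm:limit} relies on the relay's ability to sample dummy observations. We do not know whether the factor $\ell+1$ remains an upper bound when those observations depend on Alice's input.

\appendices

\section{Proof of Lemma~\ref{lem:free}}
\label{app:free}

\subsection{Losing Probability}

Let $\epsilon$ be the average losing probability. Then $H(Y^n|M)\geq H(Y^n|MX^nZ^n)=n\epsilon b$. Hence, $I(M;Y^n)\leq nb(1-\epsilon)$, which gives $\epsilon\leq\delta/b\leq\delta$.

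Since $Y_i=Q_i$ on a win, concavity of $h_2$ gives $H(Y^n|Q^n)\leq n(h_2(\epsilon)+\epsilon b)$. Thus,
\begin{align}
I(M;Q^n)&\geq I(M;Y^n)-H(Y^n|Q^n)\nonumber\\
&\geq n(b-\gamma)\,.
\end{align}

\subsection{Prescribing the Question}

Let Alice measure first, so that $G$ is still quantum. The message is independent of $(\Lambda,G)$, and $Q^n$ is classical. Therefore,
\begin{align}
n(b-\gamma)\leq I(M;Q^n|\Lambda G)\leq\sum_{i=1}^nH(Q_i|\Lambda G)\,.
\end{align}
Let $\rho^\lambda_{Q_iG}$ be the state given $\Lambda=\lambda$, and let $\pi$ be the uniform state on $\mathcal Q_0$. It follows that
\begin{align}
D_{\lambda,i}\equiv D(\rho^\lambda_{Q_iG}\|\pi\otimes\psi^\lambda_G)=b-H(Q_i|G)_{\rho^\lambda}
\end{align}
has average at most $\gamma$ over $\Lambda$ and $i$.

Fix $\lambda$ and $i$. Let $\{\mathsf M_{q,\alpha}\}$ be the POVM that produces $X_i$, averaged over the message. The vector
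\begin{align}
\ket{\phi_q}=\sum_\alpha\ket\alpha\otimes\sqrt{\mathsf M_{q,\alpha}}\,\ket{\psi^\lambda}
\end{align}
purifies the block $\rho_G^q$ of $\rho^\lambda_{Q_iG}=\sum_q|q\rangle\langle q|\otimes\rho_G^q$. By Uhlmann's theorem, there is an isometry $\mathsf V_q$, from $A$ to the answer register together with $A$, such that
\begin{align}
\langle\phi_q|\mathsf V_q\ket{\psi^\lambda}=\Big\|\sqrt{\rho_G^q}\sqrt{\psi_G^\lambda}\Big\|_1\,.
\end{align}
Define $\mathsf N^{\lambda,i}_{\cdot|q}$ by applying $\mathsf V_q$ and reading the answer register.

Now consider the unit vectors
\begin{align}
\sum_q\ket q\ket{\phi_q}\quad\text{and}\quad2^{-b/2}\sum_q\ket q\,\mathsf V_q\ket{\psi^\lambda}\,.
\end{align}
Their inner product is the root fidelity $F$ between $\rho^\lambda_{Q_iG}$ and $\pi\otimes\psi^\lambda_G$. Since $D_{\lambda,i}\geq-2\log F$, their normalized trace distance is
\begin{align}
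\sqrt{1-F^2}\leq\sqrt{1-2^{-D_{\lambda,i}}}\leq\sqrt{D_{\lambda,i}}\,.
\end{align}
Run the relay on $G$ and read $(q,\alpha)$. The first vector produces the original $i$th play, and the second produces the play described in the lemma. The two losing probabilities thus differ by at most $\sqrt{D_{\lambda,i}}$. Averaging and applying Jensen's inequality gives the bound $\delta+\sqrt\gamma$. \qed

\section{Proof of Lemma~\ref{lem:two}}
\label{app:list}

Order $\mathcal T$, and write $\Gamma_{fg}=\ip fg$. Consider a space with an orthonormal basis indexed by the subsets of $\mathcal T$ of size one or two. We define a vector $\xi_f$, supported on the subsets that contain $f$.

For $f<g$ with $\Gamma_{fg}\neq0$, let the coefficients of $\xi_f$ and $\xi_g$ at $\{f,g\}$ be $\sqrt{|\Gamma_{fg}|}$ and $\Gamma_{fg}/\sqrt{|\Gamma_{fg}|}$, respectively. Let the coefficient of $\xi_f$ at $\{f\}$ be $(1-\sum_{g\neq f}|\Gamma_{fg}|)^{1/2}$. All other coefficients are zero.

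These vectors have Gram matrix $\Gamma$, so $\ket f\mapsto\xi_f$ defines an isometry on the span of the given states. Test whether the input lies in this span. If it does, apply the isometry and measure in the subset basis. Otherwise, output $\emptyset$. \qed

\section{Proof of Lemma~\ref{lem:bases}}
\label{app:bases}

\subsection{Moment Bound}

Let $p\geq b\geq300$. Let $\zeta_1,\ldots,\zeta_m\in\mathbb C^p$ be unit vectors whose Gram matrix $\Gamma$ has all its eigenvalues in $[1-\frac1b,1+\frac1b]$. We claim that a Haar-random unit vector $g$ satisfies
\begin{align}
\mathbb E\prod_{i=1}^m\sqrt p\,|\ip{\zeta_i}{g}|\leq0.9^m\,.
\label{eq:moment}
\end{align}

Write $g=\xi/\|\xi\|$, where $\xi\sim\mathcal{CN}(0,\mathrm I_p)$. The vector $(\ip{\zeta_i}{\xi})_i$ is complex Gaussian with covariance $\Gamma$. Its density is at most $\big(\frac{b+1}{b-1}\big)^m$ times that of $\mathcal{CN}(0,(1+\frac1b)\mathrm I_m)$. A $\mathcal{CN}(0,1)$ variable has mean modulus $\sqrt\pi/2$, so
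\begin{align}
\mathbb E\prod_{i=1}^m|\ip{\zeta_i}{\xi}|\leq\left(\frac{b+1}{b-1}\sqrt{1+\frac1b}\;\frac{\sqrt\pi}2\right)^m.
\end{align}
The norm $\|\xi\|$ is independent of $g$. By the inequalities of Jensen and H\"older,
\begin{align}
\big(\mathbb E\|\xi\|^m\big)^{1/m}\geq\mathbb E\|\xi\|\geq\frac{(\mathbb E\|\xi\|^2)^{3/2}}{(\mathbb E\|\xi\|^4)^{1/2}}=\frac p{\sqrt{p+1}}\,.
\end{align}
The left-hand side of \eqref{eq:moment} is therefore at most the $m$th power of
\begin{align}
\frac{(1+1/b)^2}{1-1/b}\cdot\frac{\sqrt\pi}2<0.9\,.
\end{align}

\subsection{Random Selection}

Choose all the $\mathsf U_{v,j}$ independently from the Haar measure. Fix answers $\alpha_1,\ldots,\alpha_w$ and $\beta_1,\ldots,\beta_w$ as in part~2 of the lemma.

In each tensor factor, Alice's $w$ vectors have pairwise overlaps at most $b^2/\sqrt p\leq b^{-6}$, by \eqref{eq:weil}. By Gershgorin's theorem, every subfamily satisfies the hypothesis of \eqref{eq:moment}. The relay's tuples are distinct, so its $ws$ factor vectors are independent and Haar-random. Apply \eqref{eq:moment} to each of them. For every $\mathcal P\subseteq[w]^2$, this gives
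\begin{align}
\mathbb E\prod_{(i,j)\in\mathcal P}S(\alpha_i,\beta_j)\leq0.9^{s|\mathcal P|}\leq b^{-3|\mathcal P|}\,.
\label{eq:product}
\end{align}
By Markov's inequality, all pairs in $\mathcal P$ satisfy $S\geq1$ with probability at most $b^{-3|\mathcal P|}$.

For large $b$, each player has $2^{b^2}p^s\leq2^{2b^2}$ answers. There are thus at most $2^{4b^7}$ choices of the $2w$ answers. The number of sets $\mathcal P$ of size $w^2/b^2=b^8$ is at most $(eb^2)^{b^8}$. Hence, part~2 fails with probability at most
\begin{align}
2^{4b^7}(e/b)^{b^8}\,,
\end{align}
which tends to zero.

For part~1, observe that $S^2\mathbf 1_{\{S<1\}}\leq S$. By \eqref{eq:born}, the probability of obtaining $S<1$ is at most the average of $S(\alpha,\beta)$ over all pairs of answers. By \eqref{eq:product} with $|\mathcal P|=1$, this average has expectation at most $b^{-3}$. It therefore exceeds $b^{-2}$ with probability at most $1/b$. For large $b$, both parts hold simultaneously with positive probability. \qed

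\end{document}
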